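\documentclass[pre,aps,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\sgn{{\rm sgn}}
\def\dist{{\rm dist}}
\def\spn{{\rm span}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}

\begin{document}

\title{Microscopic instability on the attractors of recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A neural network selects its own states, so an instability found at a randomly chosen state need not survive on its attractors. We study $N$ binary threshold neurons with independent Gaussian connections and synchronous updates. For any fixed mean connection and threshold, we prove that with high probability every trajectory, and hence every attractor, is microscopically unstable. At all but a vanishing fraction of times, flipping any one neuron, with $O(\log N)$ exceptions, alters a positive fraction of the network within $\log_2\log N+O(1)$ steps. When the parameters are proportional to $\sqrt{\log N}$, we determine the phase boundary for trajectories in the basin of a stable macroscopic state. On one side a single flip spreads to a power of $N$ neurons. On the other side all these trajectories merge. In the macroscopically periodic regime the boundary differs from the one obtained by testing each half of the period separately.
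\end{abstract}

\maketitle

\section{Introduction}

A neural circuit can hold its overall activity steady while the pattern of active neurons depends on a single event. The simplest model of this behavior is a randomly connected network of binary threshold neurons. Its mean activity follows a one-dimensional map~\cite{Amari71}, as does the distance between two states~\cite{Amari74}, and simulations show that flipping one neuron can change its later states~\cite{Shinomoto86}. Yamanaka, Amari, and Shinomoto~\cite{YAS} calculated that a flip spreads when the average input $f$ satisfies $|f|<I_c$, where $I_c^2=\log N+O(1)$. They concluded that a large network with fixed parameters is always unstable. When the mean activity oscillates, they applied this test to each half of the period.

That calculation treats the state as independent of the connections, which is false for the states that the network visits. Mean-field theories describe the growth of small distances~\cite{vVS98}, a size-dependent transition in asynchronous networks~\cite{Keup21}, and the statistics of attractors~\cite{BP97,TH15}, but they are not proofs. The classical rigorous justifications of mean-field equations follow a typical initial state for a bounded time~\cite{AYK77,MS02}, whereas the time needed to reach an attractor is believed to be exponential in $N$. Nor can one argue state by state. At fixed parameters, a given state is insensitive to every single flip with probability $e^{-o(N)}$, so the expected number of such states is exponentially large.

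Here we prove the instability along all trajectories at once, with no independence assumption and no upper limit on the time. We also locate the transition at which it disappears, on the scale $\sqrt{\log N}$. The main idea is a dichotomy. If the insensitive states of a trajectory point in many independent directions, their joint probability is too small to be offset by the choice of an initial state. If they do not, one of them can nearly be reconstructed from its own future, and there are far fewer initial states to choose from.

Three tools are borrowed. Sequences of states are counted through their overlaps, as is done for cycles in Refs.~\cite{GRY88,Hwang19}. The comparison of a cost $\sqrt{kN}$ with the entropy of $k$ flips is the one that isolates solutions of binary perceptrons~\cite{APZ19}. The Gram--Schmidt representation of an iteration with a Gaussian matrix is in the spirit of Ref.~\cite{Bolthausen14}.

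\section{Random neural network}

A state is a vector $x\in\{-1,1\}^N$. The inputs and the update rule are
\begin{align}
v_i(x)=\sum_{j=1}^N w_{ij}x(j)+h,\qquad F(x)=\sgn\, v(x),\qquad x_{t+1}=F(x_t).
\end{align}
The connections are $w_{ij}=\bar w/N+g_{ij}$, where the entries of $G=(g_{ij})$ are independent centered Gaussians of variance $1/N$. We set $\sgn\,0=1$; almost surely no input vanishes. The mean activity is $m(x)=N^{-1}\sum_i x(i)$, and the average input is $f(x)=\bar w m(x)+h$.

We write $D(x,y)$ for the number of neurons at which $x$ and $y$ differ, and $x^{(p)}$ for $x$ with neuron $p$ flipped. Norms and distances to subspaces refer to the overlap $\langle x,y\rangle=N^{-1}\sum_i x(i)y(i)$, so that $\|x-y\|^2=4D(x,y)/N$ for states.

``With high probability'' means with probability tending to one as $N\to\infty$. The positive constants $c$ and $C$ depend only on the fixed parameters and may change from line to line.

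\section{Microscopic phases}

We call a state $x$ \emph{unstable up to size $k$} if, for all but at most $C\log N$ neurons $p$,
\begin{align}
D\big(F^n(x),F^n(x^{(p)})\big)\ge k\quad\text{for some } n\le \log_2\log N+C .
\end{align}

\subsection{Fixed parameters}

\begin{theorem}\label{thm1}
Fix $\bar w$ and $h$. There are $c,C>0$ such that, for every $\epsilon>0$, the following holds with high probability. For every trajectory and every interval $I$ of at least $N^{0.6}$ consecutive times, $x_t$ is unstable up to size $cN$ for all but $\epsilon|I|$ times $t\in I$.
\end{theorem}

In particular, every fixed point is unstable, and so are all but a fraction $\epsilon$ of the states on every cycle, whatever its period. This covers the monostable, bistable, and periodic regimes.

\subsection{Strong inputs}

To reach the transition, let
\begin{align}
(\bar w,h)=(\omega,\eta)\sqrt{\log N},\qquad |\omega|\ne|\eta|,
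\end{align}
with $\omega$ and $\eta$ fixed. The macroscopic map then tends to $m\mapsto\sgn(\omega m+\eta)$. It is monostable for $|\omega|<|\eta|$, bistable for $\omega>|\eta|$, and periodic for $\omega<-|\eta|$.

A stable macroscopic state is a pair of signs $(e_0,e_1)$ with $e_{\alpha+1}=\sgn(\omega e_\alpha+\eta)$, where the phase $\alpha$ is read modulo two. It is stationary if $e_0=e_1$. Put $\phi_\alpha=|\omega e_\alpha+\eta|>0$, and label the phases so that $\phi_0\le\phi_1$.

For a fixed $\delta\in(0,\phi_0)$, the \emph{basin} of this macroscopic state consists of the $x$ with $e_1(\omega m(x)+\eta)\ge\delta$. In the monostable regime it contains all states if $\delta$ is small. Define
\begin{align}
\kappa=1-\frac{\phi_0^2+2\phi_1^2}{3}.
\end{align}

\begin{theorem}\label{thm2}
Fix $\omega,\eta,\delta$ and a stable macroscopic state as above. There are $c,C>0$ such that, for every $\epsilon>0$, the following holds with high probability for all trajectories that start in the basin.

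(i) Suppose $\kappa>0$. In every interval $I$ of at least $N^{0.6\kappa}$ times after time $C\log N$, the state $x_t$ is unstable up to size $cN^\kappa/\log^2N$ at all but $\epsilon|I|$ of the even times. If $\phi_0=\phi_1$, the same holds at odd times. After time $C\log N$ these trajectories together visit at most $\exp(CN^\kappa)$ states.

(ii) Suppose $\kappa<0$. After time $C\log N$ all these trajectories coincide. They rest at one fixed point if $e_0=e_1$, and follow one cycle of period two otherwise.
\end{theorem}

\subsection{The boundary in the macroscopically periodic regime}

For a stationary macroscopic state, $\kappa=1-\phi_0^2$, which confirms the criterion $|f|<I_c$ to leading order. In the periodic regime $\phi_0=|\omega|-|\eta|$ and $\phi_1=|\omega|+|\eta|$, so the boundary is
\begin{align}
\omega^2+\eta^2+\tfrac23|\omega\eta|=1 .
\label{ellipse}
\end{align}
This curve passes through the regions G and G$'$ of Ref.~\cite{YAS}, where only one half of the period passes the single-flip test. For example, at $(\omega,\eta)=(-0.6,0.5)$ we have $\phi_1=1.1$, so the second half fails that test. Nevertheless $\kappa=0.19>0$.

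The reason is that the second half of the period receives many flips from the first. According to the distance map, phase $\alpha$ turns $k$ flips into about $b_\alpha\sqrt{Nk}$ flips, where $b_\alpha=N^{-\phi_\alpha^2/2}$. The periodic solution of this recursion is
\begin{align}
\lambda\equiv\lambda_0=Nb_0^{2/3}b_1^{4/3}=N^\kappa,\qquad \lambda_1=Nb_0^{4/3}b_1^{2/3}\ge\lambda .
\end{align}
With $\ell_\alpha=\sqrt{\lambda_\alpha/N}$, we have
\begin{align}
Nb_\alpha\ell_\alpha=\lambda_{\alpha+1},\qquad Nb_1^2\le\lambda,\qquad N^{3/2}b_0b_1^2=\lambda^{3/2}.
\label{scales}
\end{align}

We prove the two theorems together. For fixed parameters we put $b_\alpha=\ell_\alpha=1$, $\lambda_\alpha=N$, and $\kappa=1$, and take the basin to be the whole state space. We speak of the \emph{one-scale case} if $\lambda_1=\lambda$. Otherwise we are in the \emph{two-scale case}, where $\lambda_1\ge N^c\lambda$. From now on all trajectories start in the basin.

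\section{The number of microscopic states}

\subsection{Counting sequences of states}

The \emph{data} $\Gamma$ of an $n$-tuple $X$ of states are its overlaps and mean activities. They take at most $(N+1)^{n^2}$ values. The inputs produced by $X$ form an $N\times n$ array $V(X)$. Its rows are independent copies of a Gaussian vector $(U(x))_{x\in X}$ with means $f(x)$ and covariances $\langle x,y\rangle$. Its law $\Pr_\Gamma$ therefore depends only on the data. For any $\Psi\ge0$,
\begin{align}
\E\sum_X\Psi(X,V(X))=\sum_\Gamma\E_\Gamma\sum_{X\text{ with data }\Gamma}\Psi(X,V).
\label{count}
\end{align}

Suppose that an event requires a tuple with $V(X)\in E_\Gamma$, and that each pair $(\Gamma,V)$ is compatible with at most $e^B$ such tuples. By Eq.~(\ref{count}), the event has probability at most
\begin{align}
(N+1)^{n^2}e^B\max_\Gamma\Pr_\Gamma(E_\Gamma).
\label{count2}
\end{align}
Along a trajectory, $V$ determines every state except the first.

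For a sum $Y$ of independent indicators we use the Chernoff bounds
\begin{align}
\Pr(Y\le y)\le e^{3y-0.95\,\E Y},\qquad \Pr(Y\ge 2\E Y+y)\le e^{-y}.
\label{chernoff}
\end{align}

\subsection{Inputs near the threshold}

For fixed parameters, let $\Omega_0=\Omega_1$ be the whole state space and put $z_*=1$. For strong inputs, put $z_*=(\log N)^{-1/2}$ and $c_0=\min(\phi_0^2,1)/100$. Let $\Omega_\alpha$ then consist of the states in which at most $N^{1-c_0}$ neurons differ from $e_\alpha$, so that $f(x)^2=\phi_\alpha^2\log N+o(1)$ on $\Omega_\alpha$.

In both settings, for $x\in\Omega_\alpha$ and $0\le\sigma\le z_*/2$,
\begin{align}
\text{the density of }{\cal N}(f(x),1-\sigma^2)\text{ lies between }cb_\alpha\text{ and }Cb_\alpha\text{ on }[-z_*,z_*].
\label{density}
\end{align}

For strong inputs we need two more estimates. Let $x,x'\in\Omega_\alpha$, $s=\|x-x'\|>0$, and $z\le z_*$. Then
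\begin{align}
\E\, e^{-U(x)^2/z^2}\le Cb_\alpha z,\qquad
\E\big[e^{U(x')^2/16s^2};\,U(x)U(x')<0\big]\le Cb_\alpha s .
\label{gauss}
\end{align}
The first holds because the density of $U(x)$ at $u$ is at most $Cb_\alpha e^{|f(x)u|}$. For the second, put $q=1-s^2/2$ and condition on $U(x')=u$. Then $U(x)$ has variance at most $s^2$ and mean $qu+f(x)-qf(x')$, where $|f(x)-qf(x')|\le Cs^2\sqrt{\log N}\le s$. The signs thus differ with conditional probability at most $Ce^{-u^2/8s^2}$, and we integrate over $u$.

\subsection{Confinement of trajectories}

Put $\Sigma(\rho)=\lambda\rho^2\log(2/\rho)$, with $\Sigma(0)=0$. This function increases on $[0,1]$.

\begin{lemma}\label{core}
There is an even $t_0\le C\log N$ such that, with probability $1-O(N^{-9})$, every trajectory satisfies for all even $t\ge t_0$
\begin{align}
x_t\in\Omega_0,\qquad x_{t+1}\in\Omega_1,\qquad D(x_t,x_{t+2})\le C\max(\lambda,\log N).
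\end{align}
If $\kappa>0$, it also satisfies $x_t\in{\cal L}(v(x_{t+1}))$. Here ${\cal L}(u)$, $u\in{\mathbb R}^N$, are deterministic sets of states such that, for all $y\in{\mathbb R}^N$ and $0<\rho\le1$,
\begin{align}
|{\cal L}(u)|\le e^{A\lambda},\qquad
\#\{x\in{\cal L}(u):\|x-y\|\le\rho\ell_0\}\le e^{C\Sigma(\rho)},
\label{list}
\end{align}
with a constant $A\ge\log2$. For fixed parameters, $t_0=0$ and $A=\log 2$.
\end{lemma}

\begin{proof}
The condition $\|x-y\|\le\rho\ell_0$ implies $D(x,\sgn\,y)\le\rho^2\lambda$. For fixed parameters we may therefore take ${\cal L}(u)$ to be the whole state space. We turn to strong inputs.

\emph{Saturation.} Except with probability $e^{-N^c}$, the operator norm of $G$ is at most $3$, and at most $N^{1-2c_0}$ row sums of $G$ exceed $\frac14\phi_0\sqrt{\log N}$ in absolute value. By the norm bound, a state in the basin has an image in which $O(N/\log N)$ neurons differ from $e_1$.

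Suppose that $n=o(N)$ neurons of $x$ differ from $e_\alpha$. A neuron of $F(x)$ can differ from $e_{\alpha+1}$ only if $|(Gx)_i|>\frac12\phi_0\sqrt{\log N}$. Writing $x=e_\alpha{\bf 1}+(x-e_\alpha{\bf 1})$, we see that the number of such neurons is at most
\begin{align}
N^{1-2c_0}+Cn/\log N .
\label{saturate}
\end{align}
Thus after $O(\log N)$ steps every trajectory alternates between $\Omega_0$ and $\Omega_1$.

\emph{Descent.} Let $x_0,x_1,\dots$ now denote such an alternating trajectory, and write $U_t=U(x_t)$. Define
\begin{align}
Q(x_0)=\sum_{i:\,x_0(i)\ne x_2(i)}v_i(x_1)^2,\qquad z(H)=\min\{H/(Nb_1),z_*\}.
\end{align}
We say that $x_0$ has \emph{level} $H$ if $Q(x_0)\le Hz(H)^2$.

Fix $H\ge\log N$ and put $z=z(H)$. Let $\chi\ge0$ be a function of $(U_0,\dots,U_3)$, which may depend on the data. Given $V$, summing $e^{-Q/z^2}$ over $x_0$ gives a factor of at most $1+e^{-U_1^2/z^2}$ for each row. By Eq.~(\ref{gauss}),
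\[
\E_\Gamma\big[(1+e^{-U_1^2/z^2})e^\chi\big]\le1+CH/N+2\E_\Gamma(e^\chi-1).
\]
Apply Eq.~(\ref{count}) to $\Psi=\exp[-Q/z^2+\sum_i\chi(V_i)-2N\E_\Gamma(e^\chi-1)]$, restricted to trajectories. The expectation is at most $e^{CH}$. By Markov's inequality, with probability $1-N^{-10}$ every $x_0$ of level $H$ satisfies
\begin{align}
\sum_i\chi(V_i)\le CH+2N\E_\Gamma(e^\chi-1).
\label{chi}
\end{align}
We use this for $O(\log^2N)$ choices of $(H,\chi)$. The levels are $H=2^jH_*$, where $H_*=K_0\max(\lambda,\log N)$ and $K_0$ is a large constant.

Put $s=\|x_1-x_3\|$. Take $\chi$ to be in turn the indicator of $|U_1|\le z$, the indicator of $U_0U_2<0$, and $U_3^2/16s^2$ times the indicator of $U_1U_3<0$. Equations~(\ref{density}), (\ref{gauss}), and (\ref{chi}) give
\begin{align}
D(x_0,x_2)&\le\#\{i:|v_i(x_1)|\le z\}+Q(x_0)/z^2\le CH,\nonumber\\
D(x_1,x_3)&\le C(H+b_0\sqrt{NH}),\\
Q(x_2)&\le Cs^2(H+Nb_1s).\nonumber
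\end{align}
The last bound is trivial if $s=0$.

For $H_*\le H\le N^{1-c}$, we obtain $s=o(z_*)$ and, by Eq.~(\ref{scales}),
\[
(Nb_1s)^2\le C(\lambda H+\lambda^{3/2}H^{1/2})\le CH^2/K_0 .
\]
Hence $Q(x_2)\le CHz^2/K_0$, with $C$ independent of $K_0$. For large $K_0$, the state $x_2$ therefore has level $H/2$.

To start the descent, note that $Q(x_2)\le\sum_i(v_i(x_3)-v_i(x_1))^2\le CN^{1-c_0}\log N$, so $x_2$ has level $N^{1-c}$. After $O(\log N)$ further steps the level at even times is $H_*$, and it remains so. This proves the first assertion.

\emph{The lists.} Let $\kappa>0$ and $z=z(H_*)=K_0\ell_1$. If $x_0$ has level $H_*$, then $u=v(x_1)$ satisfies
\begin{align}
\sum_i e^{-\rho^2u_i^2/z^2}\le C_1\lambda\rho^{-C_1}\qquad(0<\rho\le1)
\label{regular}
\end{align}
for a constant $C_1$. It suffices to check dyadic $\rho$. If $z/\rho\le z_*$, use Eq.~(\ref{chi}) with $\chi=e^{-\rho^2U_1^2/z^2}$. Otherwise $\rho\le N^{-c}$, and the trivial bound $N$ suffices.

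Let ${\cal L}(u)$ be empty if Eq.~(\ref{regular}) fails. Otherwise let it consist of the states $x$ for which the sum of $u_i^2$ over $\{i:x(i)\ne\sgn\,u_i\}$ is at most $K_0\lambda z^2$. For $\theta\ge0$, weight each state by $e^{-\theta D(x,\sgn\,y)}$, and by a further $e^{-\rho^2u_i^2/z^2}$ for each $i$ with $x(i)\ne\sgn\,u_i$. Since $a+b\le1+ab$ for $a,b\le1$, the second count in Eq.~(\ref{list}) is at most
\[
e^{(\theta+K_0)\rho^2\lambda}\prod_i\big(1+e^{-\theta-\rho^2u_i^2/z^2}\big).
\]
The choice $\theta=(C_1+2)\log(1/\rho)$ gives the second bound. The choice $\theta=0$, $\rho=1$ gives the first.
\end{proof}

When $\kappa>0$, Eq.~(\ref{count}) bounds the expected number of states with $x\in{\cal L}(v(F(x)))$ by $(N+1)^4e^{A\lambda}$. Markov's inequality gives the last assertion of Theorem~\ref{thm2}(i).

In the one-scale case the two phases can be exchanged, so every statement about even times also holds at odd times.

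\subsection{Freezing}

We now prove Theorem~\ref{thm2}(ii). Let $\kappa<0$ and $\beta_\alpha=b_\alpha\sqrt N$. By Eq.~(\ref{scales}), both $\beta_1$ and $\beta_1\sqrt{\beta_0}$ are at most $N^{-c}$.

Call $(x,y)\in\Omega_0\times\Omega_1$ a \emph{near-cycle} if $D(y,F(x))+D(x,F(y))\le\log^2N$. By Lemma~\ref{core}, $(x_t,x_{t+1})$ is a near-cycle for all even $t\ge t_0$.

The inputs of two near-cycles determine their four states up to $\exp(C\log^3N)$ choices. Put $\Lambda=\log^4N$. By Eqs.~(\ref{count2}), (\ref{chernoff}), (\ref{gauss}) and the Gaussian tail bound, with high probability any two near-cycles satisfy
\begin{align*}
D(y,y')&\le2\Lambda+C\beta_0\sqrt{D(x,x')},\\
D(x,x')&\le2\Lambda+C\beta_1\sqrt{D(y,y')},\\
\max_i|v_i(y)-v_i(y')|&\le\Lambda\|y-y'\| .
\end{align*}
The first two inequalities give $D(x,x')\le3\Lambda$, and then $D(y,y')\le C\Lambda(1+\beta_0)$. Consequently
\begin{align}
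\max_i|v_i(y)-v_i(y')|\le\Delta\equiv C\Lambda^{3/2}\sqrt{(1+\beta_0)/N}.
\label{close}
\end{align}

Replace row $i$ of $G$ by an independent copy, and run the resulting network from $e_0{\bf 1}$. Let $(x^{[i]},y^{[i]})$ be its states at times $t_0$ and $t_0+1$. The two update rules differ only at neuron $i$. Hence, with probability $1-O(N^{-9})$, this pair is a near-cycle of the original network.

The pair is also independent of the original row $i$. By Eq.~(\ref{density}), the probability that $|v_i(y^{[i]})|\le\Delta$ for some $i$ is at most
\[
CNb_1\Delta+O(N^{-8})=C\Lambda^{3/2}\beta_1\sqrt{1+\beta_0}+O(N^{-8})\to0 .
\]
Outside this event, Eq.~(\ref{close}) shows that $F(y)$ is the same state $x^*$ for all near-cycles $(x,y)$. Thus $x_t=x^*$ for every trajectory and every even $t\ge t_0+2$. If $e_0=e_1$, then $x_1$ also lies in the basin, so the same holds at later odd times. This proves Theorem~\ref{thm2}(ii).

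\section{Growth of the microscopic distance along every trajectory}

From now on $\kappa>0$.

\subsection{Sign changes in independent directions}

\begin{lemma}\label{wedge}
Let $0<r\le\rho\le1/4$. Let $x^1,\dots,x^R\in\Omega_\alpha$ and $y^1,\dots,y^R$ be deterministic states with
\[
\dist\big(x^a,\spn\{x^{a'},y^{a'}:a'<a\}\big)\ge\rho\ell_\alpha,\qquad
r^2\lambda_\alpha\le D(x^a,y^a)\le N/2 .
\]
Let $P$ be the probability that $U(x^a)U(y^a)<0$ for some $a$.

(i) If $R\ge\rho/r$, then $NP\ge c_1\rho\lambda_{\alpha+1}$ for a constant $c_1>0$.

(ii) For every $\rho_*>0$ there is $K$ such that $\rho\ge\rho_*/2$ and $R\ge K\rho/r$ imply $NP\ge1.3A\lambda_{\alpha+1}$.
\end{lemma}

\begin{proof}
Fix $a$ and put $\sigma=\rho\ell_\alpha$. Given the inputs of the earlier pairs, $U(x^a)$ has variance at least $\sigma^2$. After adding an auxiliary Gaussian variable, we can therefore write
\begin{align}
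U(x^a)=\mu+\sigma\xi,\qquad U(y^a)=\gamma U(x^a)+Z .
\label{split}
\end{align}
Here all variables are jointly Gaussian, and $\xi$ is standard and independent of $\mu$, $Z$, and the earlier inputs. The coefficient is $\gamma={\rm Cov}(U(y^a),\xi)/\sigma$.

Let $d^2=1-\langle x^a,y^a\rangle^2$ be the variance of $U(y^a)$ given $U(x^a)$. Then $d\ge r\ell_\alpha$ and $|\gamma|\le1+d/\sigma$.

Take $z\ge\sigma$, with $z\le z_*$ for strong inputs, and let $E_a=\{|\mu|\le z,\ |Z|\ge\epsilon_0d\}$. We claim that
\begin{align}
\Pr(E_a)\ge0.99\,\Pr(|\mu|\le z)
\label{useful}
\end{align}
for a small constant $\epsilon_0$. Write $Z=\theta\mu+Z'$, where $Z'$ is independent of $\mu$ and has standard deviation $s$. Since $Z=\theta U(x^a)-\theta\sigma\xi+Z'$, we have $d^2\le\theta^2\sigma^2+s^2$.

If $s\ge d/2$, then $\Pr(|Z|<\epsilon_0d\mid\mu)\le2\epsilon_0$. Otherwise $|\theta|\sigma\ge d/2$. Given $Z'$, the condition $|Z|<\epsilon_0d$ then confines $\mu$ to an interval of length at most $4\epsilon_0\sigma$. The part of this interval in $[-z,z]$ has probability at most $C\epsilon_0b_\alpha\sigma\le C\epsilon_0\Pr(|\mu|\le z)$. This proves Eq.~(\ref{useful}).

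On $E_a$, the two signs differ whenever $U(x^a)$ has the sign opposite to $Z$ and $|U(x^a)|<\epsilon_0r\ell_\alpha/2$. Given $\mu$, $Z$, and the earlier inputs, this has probability at least
\[
q=\frac{\epsilon_0r}{2\rho}\,\frac{e^{-(z/\sigma+1)^2/2}}{\sqrt{2\pi}} .
\]
Decomposing according to the first pair with different signs gives $P\ge q\sum_a(\Pr(E_a)-P)$. Hence
\[
P\ge\frac{qR}{1+qR}\min_a\Pr(E_a).
\]

For (i), take $z=\sigma$ and use Eqs.~(\ref{scales}) and (\ref{density}). For (ii), take $z=K'\ell_\alpha$ with $K'$ large, and then take $K$ large. For strong inputs, $N\Pr(|\mu|\le z)\ge cK'\lambda_{\alpha+1}$. For fixed parameters, $\Pr(|\mu|\le z)$ is as close to one as we wish, while $1.3A<0.91$.
\end{proof}

\subsection{The square-root law}

Let $c_2$ and $c_*$ be small constants, to be chosen below, and put $k_*=c_*\lambda/\log^2(eN/\lambda)$. For a power of two $k$ with $1\le k\le k_*$, put
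\[
r_0=\sqrt{k/\lambda},\qquad r_1=\sqrt{c_2r_0}.
\]
For $\alpha\in\{0,1\}$, an even time $t\ge t_0$ is \emph{$(k,\alpha)$-bad} if there is a state $y$, called a witness, such that
\begin{align}
&k\le D(x_t,y)<2k,\qquad r_\alpha^2\lambda_\alpha\le D(F^\alpha x_t,F^\alpha y)\le N/2,\nonumber\\
&D(F^{\alpha+1}x_t,F^{\alpha+1}y)<c_2r_\alpha\lambda_{\alpha+1}.
\label{bad}
\end{align}

In the two-scale case we call all pairs $(k,\alpha)$ \emph{admissible}. In the one-scale case we admit only $\alpha=0$ and $k\ge\lambda^{1/3}$. Every admissible pair satisfies
\begin{align}
r_\alpha^2\lambda_{\alpha+1}\ge N^c .
\label{admissible}
\end{align}

\begin{lemma}\label{sqrt}
For suitable $c_2$ and $c_*$, with high probability the following holds for all admissible $(k,\alpha)$ and all trajectories. Every interval $I$ of at least $\lambda^{0.6}$ times contains at most $C|I|/\log^3N$ times that are $(k,\alpha)$-bad.
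\end{lemma}

\begin{proof}
We choose, in this order, a small constant $\rho_*$, an integer $K$ as in Lemma~\ref{wedge}(ii), then $c_2$, and finally $c_*$. In particular we may assume $r_0\le r_1\le\rho_*$.

Fix $(k,\alpha)$ and write $r=r_\alpha$. Let $J$ be the largest integer with $2^Jr\le\rho_*$. For $0\le j\le J$ put
\[
\rho_j=2^{J-j}r,\qquad R_j=K\rho_j/r,\qquad T_j=R_j\lceil\log N\rceil^4,
\]
and put $\rho_{J+1}=r$ and $R_{J+1}=1$.

Choose a witness for each bad time. A \emph{$j$-chain} is a decreasing sequence of $R_j$ bad times in which each state is at distance at least $\rho_j\ell_0$ from the span of the states and witnesses listed before it. We show that with high probability neither of the following occurs.

(a) An interval of at most $T_0$ times contains a $0$-chain.

(b) For some $j\le J$, an interval of at most $T_j$ times contains an even time $s\ge t_0$, a $(j+1)$-chain after $s$, and at most $R_j$ bad times after $s$ whose states and witnesses span a space within distance $\rho_j\ell_0$ of $x_s$.

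\emph{Counting in (b).} Apply Eq.~(\ref{count2}) to the tuple formed by $x_s,\dots,x_{s+T_j}$, the at most $2R_j$ witnesses involved, and their images. Its length is $n\le CT_j$. By Eq.~(\ref{admissible}), the choices of the data and of the positions of the bad times contribute
\[
\exp(Cn^2\log N)=\exp[o(\rho_j\lambda_{\alpha+1})].
\]
The array $V$ determines the states after $x_s$ and the images of the witnesses. The witnesses themselves can be chosen in at most
\[
\exp[4R_jk\log(eN/k)]\le\exp[4K\rho_j\lambda\,r_0\log(eN/k)]
\]
ways. Here $r_0\log(eN/k)$ tends to zero with $c_*$, uniformly for $k\le k_*$. The data now determine the projection of $x_s$ on the span in (b). By Lemma~\ref{core}, at most $e^{C\Sigma(\rho_j)}$ choices remain for $x_s$.

\emph{Probability in (b).} Consider the pairs $(F^\alpha x_t,F^\alpha y)$ along the chain. By Eq.~(\ref{bad}), at most $c_2K\rho_j\lambda_{\alpha+1}$ rows of $V$ give opposite signs to one of these pairs. Suppose that the pairs satisfy the distance condition of Lemma~\ref{wedge} with $\rho=\rho_{j+1}$. This is a property of the data, and it is automatic for $\alpha=0$. Lemma~\ref{wedge}(i) and Eq.~(\ref{chernoff}) then bound the probability by
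\begin{align}
\exp[(3c_2K-0.47c_1)\rho_j\lambda_{\alpha+1}].
\label{cost}
\end{align}

Suppose instead that $\alpha=1$ and the distance condition fails at the chain time $t$. Then in all but $\rho_{j+1}^2\lambda_1$ rows, $\sgn\,U(x_t)$ agrees with the sign of a linear combination of the previously listed images. The coefficients depend only on the data, so this sign is a fixed function of the inputs of the previously listed states and witnesses.

Decompose $U(x_t)$ as in Eq.~(\ref{split}), with $\sigma=\rho_{j+1}\ell_0$. Each row disagrees with probability at least $0.15\,\Pr(|\mu|\le\sigma)\ge c\rho_{j+1}\lambda_1/N$. For small $\rho_*$, the required agreement therefore has probability at most $e^{-c\rho_{j+1}\lambda_1}$. Since $\alpha=1$ occurs only when $\lambda_1\ge N^c\lambda$, this is smaller than Eq.~(\ref{cost}).

Choose $\rho_*$ so small that $C\Sigma(\rho)\le c_1\rho\lambda/10$ for $\rho\le\rho_*$. For small $c_2$ and $c_*$, the total probability of (b) at index $j$ is then at most $e^{-c\rho_j\lambda_{\alpha+1}}\le e^{-N^c}$.

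\emph{Probability of (a).} Start the tuple at the earliest time of the chain. Use the bound $e^{A\lambda}$ for its first state, and use Lemma~\ref{wedge}(ii). The term $0.47c_1\rho_j$ in Eq.~(\ref{cost}) is replaced by $1.23A$, and the other steps are unchanged. The result is at most $e^{-c\lambda_{\alpha+1}}$. A union bound over $j$, $k$, and $\alpha$ excludes (a) and (b).

\emph{Conclusion.} Suppose that an interval $I_0$ of at most $T_0$ times contains $(J+2)R_0$ bad times. We construct intervals $I_j$ of at most $T_j$ times, each containing at least $(J+2-j)R_j$ bad times but no $j$-chain. The interval $I_0$ qualifies because (a) is excluded.

Given $I_j$, scan its bad times backward. Select a time if its state is at distance at least $\rho_j\ell_0$ from the span of the states and witnesses already selected. Fewer than $R_j$ times are selected, so one of the earliest $R_j$ bad times, say $s$, is rejected. At least $(J+1-j)R_j$ bad times of $I_j$ follow $s$. Because (b) is excluded, they contain no $(j+1)$-chain.

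If $j<J$, split the part of $I_j$ after $s$ into two halves, and let $I_{j+1}$ be the half with more bad times. If $j=J$, we have a contradiction, because any single bad time is a $(J+1)$-chain.

Thus every interval of $T_0$ times contains fewer than $(J+2)R_0\le CT_0/\log^3N$ bad times. Since $T_0\le\lambda^{0.6}$, the lemma follows.
\end{proof}

\section{Flipping a single neuron}

Lemma~\ref{sqrt} already covers single flips in the two-scale case. In the one-scale case we must still pass from one flip to $\lambda^{1/3}$ flips. In the next two subsections we assume the one-scale case and write $\ell=\ell_0=\ell_1$ and $T=\lceil\lambda^{0.55}\rceil$. Let $C_0\ge1$ be the bound on $\|x_t-x_{t+2}\|/\ell$ given by Lemma~\ref{core}.

Call a time $t$ \emph{gapped} if fewer than $\lambda^{0.4}$ neurons have $|v_i(x_t)|\le N^{-1/2}$. A gap costs only a factor $e^{-c\sqrt\lambda}$ in probability, so we need sequences longer than $\sqrt\lambda$. For these the factor $(N+1)^{n^2}$ in Eq.~(\ref{count2}) is too large. We remove it by generating the overlaps successively.

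\subsection{Successive generation of a trajectory}

For a window that begins at time $s$, define
\begin{align}
\tau_L(s)&=\ell^{-1}\dist\big(x_s,\spn\{x_{s+1},\dots,x_{s+L}\}\big),\\
\sigma_t&=\ell^{-1}\dist\big(x_t,\spn\{x_s,\dots,x_{t-1}\}\big).
\end{align}
Let $\sigma'_t$ be defined like $\sigma_t$, but with $x_s$ omitted from the span.

\begin{lemma}\label{window}
There is a constant $K_1$ such that, for each fixed $\hat\sigma\in(0,1/4]$, the following holds with high probability for all trajectories and all $s\ge s_0\ge t_0$.

(i) Let $1\le L\le L'\le T$ and $s\le s_0+L'$, and put
\[
B=\Sigma(\min\{\tau_{L'}(s_0),1\})+L'\log N .
\]
If $\min\{\tau_{L-1}(s),1\}\ge\max\{K_1B/\lambda,\lambda^{-0.3}\}$, then at most $CB/\sqrt\lambda$ times in $[s,s+L)$ are gapped.

(ii) At most $C(\hat\sigma)\sqrt\lambda$ times $t\in[s,s+T]$ are gapped and have $\sigma_t\ge\hat\sigma$.
\end{lemma}

\begin{proof}
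For (ii), take $s_0=s$, $L=L'=T$, and $B=\lambda$. For (i), round $\min\{\tau_{L'}(s_0),1\}$ up to a dyadic number that is at least $1/N$, which changes $B$ by a bounded factor. Fix this number and the integers $L$, $L'$, and $s-s_0$. There are polynomially many choices.

\emph{An adapted process.} Consider the tuple
\[
X=(x_s,\dots,x_{s+L};\ x_{s_0},\dots,x_{s_0+L'}),
\]
in this order, of length $n\le 2L'+2$. Repetitions are allowed. Call the first entry of each of the two parts \emph{initial}.

Let $(M_{aa'})$ be the lower triangular Gram--Schmidt matrix of $X$. Then $V(X)$ has the law of the array whose $a$th column is $f(X_a){\bf 1}+\sum_{a'\le a}M_{aa'}\xi_{a'}$, where the $\xi_a$ are independent standard Gaussian vectors in ${\mathbb R}^N$. In computing the expected number of tuples with a given property, we may use the same $\xi_a$ for all $X$.

Prescribe the mean activities of the two initial entries and their overlaps with all entries. This can be done in $e^{Cn\log N}$ ways. Every other entry is the sign of the preceding column. By induction, $\xi_1,\dots,\xi_{a-1}$ and the prescription determine the noninitial entries up to position $a$, the data up to that position, and row $a$ of $M$. Each prescription thus defines an adapted process. We stop it if its data become impossible or violate Lemma~\ref{core} or the hypothesis under consideration.

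At the end of the process, Lemma~\ref{core} leaves at most $e^{CB}$ choices for $x_{s_0}$. The state $x_s$ is then determined, since it occurs in the second part of the tuple. It therefore suffices to show that, for each prescription, the conclusion fails with probability at most $e^{-C_2B}$, where $C_2$ is an arbitrarily large constant. We may use $n\log N\le CB$.

\emph{Undecided neurons.} In (i) put $\hat\sigma_t=c_3\min\{\tau_{t-s}(s),1\}$, with $c_3$ small. In (ii) put $\hat\sigma_t=\hat\sigma$. Call $t$ \emph{fresh} if $\sigma_t\ge\hat\sigma_t$. Both numbers are known before $v(x_t)$ is generated.

At a fresh time, generate the new Gaussian vector from two independent ones, so that
\[
v(x_t)=\mu_t+\hat\sigma_t\ell\,\zeta_t ,
\]
where $\zeta_t$ is standard and independent of $\mu_t$ and the past. Each component of $\mu_t-f(x_t){\bf 1}$ is the same linear form, of norm $(1-\hat\sigma_t^2\ell^2)^{1/2}$, in a row of an $N\times2n$ standard Gaussian array.

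The coefficients of this form are random, so we use the relative Vapnik--Chervonenkis inequality~\cite{AST93}. For $N$ independent samples with law $\nu$ and empirical law $\nu_N$, and a class of sets $S$ with shatter function $\Pi$, it states that
\[
\Pr\Big(\sup_S\frac{\nu(S)-\nu_N(S)}{\sqrt{\nu(S)}}>u\Big)\le4\Pi(2N)e^{-Nu^2/4}.
\]
For slabs in ${\mathbb R}^{2n}$, $\log\Pi(2N)\le Cn\log N$. Hence, except with probability $e^{-2C_2B}$, every slab with $N\nu(S)\ge C_3B$ contains at least $N\nu(S)/2$ rows. Here $C_3$ depends on $C_2$.

In (i), take $K_1$ large in terms of $C_2$, $C_3$, and $c_3$. By Eq.~(\ref{density}), at every fresh time at least $c\hat\sigma_t\lambda$ neurons then have $|\mu_t(i)|\le\hat\sigma_t\ell$.

In (ii), at least $c\lambda$ neurons have $|\mu_t(i)|\le K'\ell$, for a large constant $K'$. For strong inputs this follows from the same slab estimate. For fixed parameters it follows because the Gaussian array has operator norm at most $K'\sqrt N/4$, except with probability $e^{-2C_2N}$.

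\emph{Gaps.} In either case, at a fresh time with this many undecided neurons, the conditional mean number of inputs in $[-N^{-1/2},N^{-1/2}]$ is at least $c\sqrt\lambda$. In (ii), $c$ depends on $\hat\sigma$ and $K'$. By Eq.~(\ref{chernoff}), the time is gapped with conditional probability at most $e^{-c'\sqrt\lambda}$.

Let $Y$ count the times of this kind that are gapped. Successive conditioning gives
\[
\E\,e^{c'\sqrt\lambda\,Y/2}\le\big(1+e^{-c'\sqrt\lambda/2}\big)^{T+1}\le2 .
\]
Thus $Y\le CB/\sqrt\lambda$ except with probability $e^{-2C_2B}$. This proves (ii). To prove (i), it remains to show that all times in $[s,s+L)$ are fresh.

\emph{Persistence of freshness.} The space spanned by $x_{s+1},\dots,x_t$ is known before $\zeta_t$ is generated. By Sauer's lemma, its vectors have at most $(N+1)^n$ sign patterns. At a fresh time, each undecided neuron disagrees with a given pattern with probability at least $0.15$, independently of the others. Hence
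\begin{align}
(\sigma'_{t+1})^2\ge c_4\hat\sigma_t,
\label{recover}
\end{align}
except with probability $(N+1)^ne^{-c\hat\sigma_t\lambda}\le e^{-2C_2B}$. The constant $c_4$ does not depend on $c_3$. By a union bound we may assume Eq.~(\ref{recover}) at all fresh times.

Shift time so that $s=0$, and write $\tau_t=\tau_t(0)$. Project $x_0$ and $x_{t+1}$ orthogonally to $x_1,\dots,x_t$. Computing the area of the resulting parallelogram in two ways gives
\[
\sigma_{t+1}\tau_t=\sigma'_{t+1}\tau_{t+1}.
\]
We prove $\sigma_t\ge c_3\tau_t$ by induction, starting from $\sigma_0=\tau_0$. By the area identity, it suffices to show $\sigma'_{t+1}\ge c_3\tau_t$.

If $\tau_t\le2C_0$, this follows from Eq.~(\ref{recover}) when $c_3\le c_4/4C_0^2$. If $\tau_t>2C_0$, then $t\le1$, because $\tau_2\le C_0$. In these cases $\sigma'_1=\tau_0$ and $\sigma'_2\ge\tau_1-C_0\ge\tau_1/2$, respectively. All times in the window are therefore fresh.
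\end{proof}

\subsection{Frequency of gaps}

\begin{lemma}\label{gaps}
For every $\epsilon>0$, with high probability, on every trajectory every interval $I$ of at least $\lambda^{0.6}$ times after $t_0$ contains at most $3\epsilon|I|$ gapped times.
\end{lemma}

\begin{proof}
Choose a constant $\tau_*<1$ such that $K_1\Sigma(\rho)\le\rho\lambda/2$ for $\rho\le\tau_*$. We show that each $s\ge t_0+T$ lies in an interval of at most $T+1$ times of which at most a fraction $\epsilon$ is gapped. Let $s_0$ minimize $\tau_T$ over $[s-T,s]$. There are three cases.

First, suppose $\tau_T(s_0)\ge\tau_*$, and consider the window $[s-T,s]$. Computing its Gram determinant forward and backward gives $\prod_t\sigma_t\ge\tau_*^{T+1}$. The first two factors are at most $\sqrt N$, and the others are at most $C_0$. Hence at most $CT/\log(1/\hat\sigma)$ times have $\sigma_t<\hat\sigma$. Choose $\hat\sigma$ small and apply Lemma~\ref{window}(ii).

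Second, suppose $\tau_T(s_0)<\tau_*$ and $\tau_T(s)\ge\lambda^{-0.3}$. Take $L=L'=T$ in Lemma~\ref{window}(i). Its hypothesis holds because
\[
K_1B/\lambda\le\tau_T(s_0)/2+\lambda^{-0.4}\le\min\{\tau_T(s),1\}.
\]
The window $[s,s+T)$ thus has at most $C\sqrt\lambda=o(T)$ gapped times.

Third, suppose $\tau_T(s)<\lambda^{-0.3}$. Let $L\ge1$ be the first index with $\tau_L(s)<\lambda^{-0.3}$. Apply Lemma~\ref{window}(i) with $s$ in place of $s_0$ and with $L'=L$. Now $B\le(\lambda^{0.4}+L)\log N$, so the hypothesis holds. The window $[s,s+L)$ has at most $CL\lambda^{-0.1}\log N$ gapped times.

Cover all but the first $T$ times of $I$ by these intervals. A minimal subcover contains each time at most twice. The number of gapped times in $I$ is therefore at most $T+2\epsilon(|I|+2T)\le3\epsilon|I|$.
\end{proof}

\subsection{Spreading of the flip}

We can now complete the proofs of Theorem~\ref{thm1} and Theorem~\ref{thm2}(i).

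In the one-scale case, put $n_0=\lceil\lambda^{0.4}\rceil$. Fix $n_0$ rows of $G$ and a sign $u_i$ for each. Call column $p$ deficient if, for one of the two choices of $\pm$, fewer than $n_0/10$ of these rows have $\pm u_ig_{ip}\ge N^{-1/2}$. Columns are deficient independently, each with probability at most $2e^{-cn_0}$. There are at most $(2N)^{n_0}$ choices of rows and signs. With high probability, no choice has more than $C\log N$ deficient columns.

At a time that is not gapped, choose $n_0$ rows with $|v_i(x_t)|\le N^{-1/2}$, and let $u_i=\sgn\,v_i(x_t)$. Flipping neuron $p$ changes $v_i$ by $-2x_t(p)(g_{ip}+\bar w/N)$. For every nondeficient $p$, therefore,
\begin{align}
D\big(F(x_t),F(x_t^{(p)})\big)\ge n_0/10\ge2\lambda^{1/3}.
\label{first}
\end{align}

In both cases, discard from $I$ each time from which a bad time, for some admissible $(k,\alpha)$, is reached in at most $\log_2\log N+C$ steps. In the one-scale case, include bad times of both parities, and discard the gapped times as well. There are $O(\log N)$ admissible pairs. By Lemmas~\ref{sqrt} and \ref{gaps}, the discarded fraction is at most
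\[
3\epsilon+O(\log\log N/\log^2N).
\]

Flip a neuron at a remaining time. In the one-scale case take a nondeficient neuron and first use Eq.~(\ref{first}). In the two-scale case take any neuron at an even time. Put $c_5=c_2^2/2$. As long as the distance $D$ between the two trajectories is below $k_*$, the absence of bad times gives the following lower bounds on its next value:
\begin{align}
&(c_5\lambda)^{1/2}D^{1/2}&&\text{after one step in the one-scale case},\\
&(c_5\lambda)^{3/4}D^{1/4}&&\text{after two steps in the two-scale case}.
\end{align}
In the second line, the bound $N/2$ required in Eq.~(\ref{bad}) follows from Eq.~(\ref{saturate}).

Thus $\log(c_5\lambda/D)$ is divided by at least two in each step, or by at least four in each pair of steps. We may take $c_*\le c_5/e$. The distance then reaches $k_*$ within $\log_2\log N+C$ steps. For fixed parameters $k_*=c_*N$, and for strong inputs $k_*\ge cN^\kappa/\log^2N$. Since $\epsilon$ is arbitrary, both theorems are proved.

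\section{Discussion}

We have shown that a Gaussian threshold network with fixed parameters cannot escape microscopic instability by selecting its own states. With high probability, no trajectory spends an appreciable fraction of its time at insensitive states. On the scale $\sqrt{\log N}$, the instability gives way to a single microscopic attractor in each macroscopic basin. For an oscillating network, the two halves of the period enter the boundary (\ref{ellipse}) with unequal weights. A half that would erase one flip can transmit the many flips produced by the other half.

Theorem~\ref{thm2} also bounds the periods. For $\bar w=0$ and $h=\eta\sqrt{\log N}$ with $0<|\eta|<1$, the logarithm of every period is at most $CN^{1-\eta^2}$. The random Boolean map estimate of Ref.~\cite{YAS} gives a logarithm of order $N^{1-\eta^2}\log N$. That estimate was found numerically to be too large, and in this regime it is too large by an unbounded factor.

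Several questions remain open. We give no lower bound on the periods, and we do not show that a perturbed trajectory stays away from the original one forever. Theorem~\ref{thm2} does not cover the boundary $\kappa=0$, the lines $|\omega|=|\eta|$, or trajectories that remain near an unstable macroscopic fixed point. Finally, the results are asymptotic, and the two criteria for the periodic regime may be hard to distinguish in networks of a few thousand neurons.

\end{document}
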